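# Sharp Convergence Theorems for Hybrid Projection Methods with Unrestricted Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many closed convex subsets of a real Hilbert space, with a common point, are visited in an arbitrary order, each infinitely often. The shrinking projection method then converges strongly for any number of sets. We find the largest number of sets for which this is true of Haugazeau's hybrid method. Without relaxation it is two, and three cones in $\mathbb R^4$ give a counterexample. With relaxation parameters $0<\alpha_n\le\bar\alpha<1$ it is four, and five sets in infinite dimensions give a counterexample. The latter is built from four closed convex cones for which a product of projections does not converge weakly. Hence the Amemiya–Ando theorem does not extend to convex sets, and the three-set theorem of Dye and Reich is best possible.

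## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_K$ is the metric projection onto a nonempty closed convex set $K$. For $x,y\in H$, put
$$H(x,y):=\{z\in H:\langle z-y,x-y\rangle\le0\}.$$
A mapping $T:H\to H$ belongs to the class $\mathcal T$ if $\operatorname{Fix}(T)\subset H(x,Tx)$ for every $x$. Metric projections are the basic examples.

Let $K_1,\dots,K_m$ be closed convex sets with $F:=\bigcap_iK_i\ne\emptyset$, and write $P_i=P_{K_i}$. An *order* is a sequence $i(0),i(1),\dots$ in $\{1,\dots,m\}$ that takes every value infinitely often. Given $x_0\in H$, the method of successive projections is
$$x_{n+1}=P_{i(n)}x_n.\tag{1.1}$$
For $0\le\alpha_n\le\bar\alpha<1$, put $y_n=\alpha_nx_n+(1-\alpha_n)P_{i(n)}x_n$. The hybrid method is
$$x_{n+1}=P_{H(x_0,x_n)\cap H(x_n,y_n)}x_0.\tag{1.2}$$
The case $\alpha_n=0$ is due to Haugazeau [2], and the method of Nakajo and Takahashi [3] corresponds to $\alpha_n\ge1/2$. The shrinking projection method of Takahashi et al. [4], in the form given by Dong et al. [5], is
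$$C_0=H,\qquad C_{n+1}=C_n\cap H(x_n,y_n),\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.3}$$

Bauschke and Combettes [1] proved that (1.1) converges weakly and (1.2) strongly for *coherent* sequences of class $\mathcal T$ mappings. Dong et al. [5] proved strong convergence of (1.3) under the same hypothesis. Projections taken in cyclic order are coherent. Thus these theorems do not distinguish (1.2), which keeps two half-spaces, from (1.3), which keeps all of them. It is easy to see that (1.3) converges for every order (Theorem 3.1; compare [6]). We ask whether (1.2) does.

For (1.1) the corresponding question is classical. Amemiya and Ando [7] proved weak convergence for every order when the $K_i$ are subspaces. Following work of Bruck [8], Dye and Reich [9] proved it for three convex sets. Borodin and Kopecká [10] record the general case as open, and we know of no later solution. The examples of Hundal [11] and of Kopecká and Paszkiewicz [12] fail to converge strongly, but they do converge weakly.

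We answer both questions. The table gives the largest $m$ for which convergence holds for all Hilbert spaces, sets, starting points and orders.

| Method | Convergence | Largest $m$ | Proof |
|---|---|---|---|
| (1.2), $\alpha_n=0$ | strong | 2 | Theorems 2.1, 2.2 |
| (1.1) | weak | 3 | [9], Theorem 2.5 |
| (1.2), $0<\alpha_n\le\bar\alpha<1$ | strong | 4 | Theorems 2.1, 2.6 |
| (1.3) | strong | no bound | Theorem 3.1 |

Three devices come from earlier work. Chains of weak cluster points are used for (1.1) in [10]. Following a circular arc by many small projections is the idea behind [11, 12]. The Gaussian curve with harmonic mesh is taken from Bauschke and Tung [13].

We write $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$. Two standard lemmas will be used.

**Lemma 1.1.** *Let $z$ belong to the intersection of two closed half-spaces. Then $z$ is the projection of $x$ onto this intersection if and only if $x-z$ is a nonnegative combination of the outer normals of those half-spaces whose boundaries contain $z$.*

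**Lemma 1.2** (see [1]). *The sequence (1.2) is well defined, $F\subset H(x_0,x_n)$, and the following hold.*

(i) *$\|x_n-x_0\|$ is nondecreasing and at most $\operatorname{dist}(x_0,F)$.*

(ii) *$\|x_{n+1}-x_n\|\to0$ and $\|x_n-P_{i(n)}x_n\|\to0$. If $x_n\in K_{i(n)}$, then $x_{n+1}=x_n$.*

(iii) *If $\omega_w(x_n)\cap F\ne\emptyset$, then $x_n\to P_Fx_0$.*

*Proof.* The inclusion follows by induction from $F\subset H(x_n,y_n)$. For $z\in H(x_0,x_n)$ we have
$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2.$$
Apply this to $z=x_{n+1}$ and $z=P_Fx_0$, and note that $\|x_n-y_n\|\le\|x_n-x_{n+1}\|$. This gives (i) and (ii). A weak cluster point in $F$ forces $\|x_n-x_0\|\to\operatorname{dist}(x_0,F)$, which gives (iii). $\square$

## 2. Main Results

We first prove convergence and then construct the examples which show that the numbers of sets cannot be increased.

**Theorem 2.1.** *Let $0\le\alpha_n\le\bar\alpha<1$. Suppose that either $m\le2$, or $m\le4$ and $\alpha_n>0$ for all $n$. Then, for every order, the sequence (1.2) converges strongly to $P_Fx_0$.*

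*Proof.* The case $m=1$ follows from Lemma 1.2. If $m=2$, any weak cluster point taken along times with $i(n)\ne i(n-1)$ lies in $F$, and Lemma 1.2 applies again.

Now let $m\le4$ and $\alpha_n>0$. We may assume $x_0=0$. Suppose, for a contradiction, that $\omega_w(x_n)\cap F=\emptyset$. Put $\rho=\lim\|x_n\|$.

*Step 1. A substitute for Fejér monotonicity.* Fix $p\in F$ and set
$$\psi_n(z)=\langle x_n-z,x_n\rangle,\qquad \pi_n=-\psi_n(p)\ge0.$$
By Lemma 1.1, $x_{n+1}=\lambda_nx_n+\mu_n(y_n-x_n)$ with $\lambda_n,\mu_n\ge0$, and
$$\psi_{n+1}(z)=\lambda_n\psi_n(z)+\mu_n\langle y_n-z,y_n-x_n\rangle .$$
If $y_n=x_n$, take $\lambda_n=1$ and $\mu_n=0$. Otherwise $\mu_n>0$. For $z\in K_{i(n)}$ it follows that
$$\psi_{n+1}(z)\le\lambda_n\psi_n(z)-\mu_n\alpha_n(1-\alpha_n)\|x_n-P_{i(n)}x_n\|^2 .$$
In particular $\pi_{n+1}\ge\lambda_n\pi_n$, and $\pi_n>0$ at all times after the first step with $y_n\ne x_n$. Such a step exists because $x_0\notin F$. From then on $\psi_n(z)^+/\pi_n$ does not increase at a step with $z\in K_{i(n)}$. Therefore
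$$\pi_n\psi_l(z)\le\pi_l\,\psi_n(z)^+\qquad\text{if } l\ge n,\quad z\in\bigcap_{n\le j<l}K_{i(j)}.\tag{2.1}$$

*Step 2. Passage to the limit.* The sequence $\{\pi_n\}$ is bounded and eventually positive. Choose $N_0(j)\to\infty$ such that $0<\pi_n\le2\pi_{N_0(j)}$ for all $n\ge N_0(j)$.

Fix a free ultrafilter on the indices $j$. Limits in $j$, and relations between sequences indexed by $j$, are understood along it. For an integer sequence $N\ge N_0$, let $w(N)$ be the weak limit of $x_{N(j)}$, and put
$$r(N)=\lim_j\frac{\pi_{N(j)}}{\pi_{N_0(j)}}\in[0,2],\qquad b(N)=\sqrt{\rho^2-\|w(N)\|^2},$$
$$i(N)=\lim_j i(N(j)),\qquad I(N)=\{i:w(N)\in K_i\}.$$
The weak topology is metrizable on bounded subsets of the closed span of $\{x_n\}$. Hence $\omega_w(x_n)$ is weakly compact and contains $w(N)$. So $I(N)$ is a proper subset of $\{1,\dots,m\}$. By Lemma 1.2(ii), it contains $i(N)$ and $i(N-1)$.

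Suppose that $N\le M$ and that all indices used at times in $[N,M)$ belong to $I(N)$. Taking $z=w(N)$ in (2.1) gives
$$r(N)\big(b(N)^2+b(M)^2+\|w(N)-w(M)\|^2\big)\le2r(M)\,b(N)^2.\tag{2.2}$$

*Step 3. A chain of cluster points.* Let $N_{k+1}(j)$ be the first $n\ge N_k(j)$ with $i(n)\notin I(N_k)$. Write $w_k,r_k,b_k,I_k$ for the quantities attached to $N_k$. Then $I_{k+1}\ne I_k$, so $w_{k+1}\ne w_k$. Since $r_0=1$, induction in (2.2) gives $r_k>0$ and $b_k>0$ for all $k$.

We claim that $|I_{k+1}|\ge3$. Let $M(j)$ be the least $n\ge N_k(j)$ such that the order is constant on $[n,N_{k+1}(j))$. By (2.2), $r(M)\ge r_k/2>0$, so $\pi_{N_{k+1}(j)}/\pi_{M(j)}$ has a finite limit. Apply (2.1) on this interval with $z_j=P_{i(M(j))}x_{M(j)}$. Since $\|z_j-x_{M(j)}\|\to0$, we obtain
$$\tfrac12\lim_j\|x_{N_{k+1}(j)}-x_{M(j)}\|^2=\lim_j\psi_{N_{k+1}(j)}(z_j)\le0 .$$
Thus $w(M)=w_{k+1}\ne w_k$, and so $M>N_k$. Now $i(M-1)$ and $i(M)$ are distinct elements of $I_k$, while $i(N_{k+1})\notin I_k$. All three belong to $I_{k+1}$. This proves the claim.

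It follows that $m=4$ and $|I_k|=3$ for $k\ge1$. The four sets $\omega_w(x_n)\cap\bigcap_{i\in I}K_i$ with $|I|=3$ are weakly compact and pairwise disjoint. Hence there is $\delta>0$ with $\|w_{k+1}-w_k\|\ge\delta$ for all $k\ge1$. From (2.2), $b_k\le\rho$ and $r_{k+1}\le2$, we get
$$\frac{r_{k+1}}{b_{k+1}}\ge\Big(1+\frac{\delta^2}{2\rho^2}\Big)\frac{r_k}{b_k},\qquad 0<\frac{r_k}{b_k}\le\frac{4\rho}{\delta^2}\qquad(k\ge1).$$
These inequalities are incompatible. Lemma 1.2(iii) completes the proof. $\square$

**Theorem 2.2.** *There are three closed convex cones in $\mathbb R^4$, two of them half-spaces, a point $x_0$ and an order such that the cluster points of (1.2) with $\alpha_n=0$ form a circle disjoint from $F$.*

*Proof.* *Step 1. A spiral.* Define unit vectors in $\mathbb R^3$ by
$$\omega_n=\big(\sqrt{1-n^{-2/3}}\cos\log n,\ \sqrt{1-n^{-2/3}}\sin\log n,\ n^{-1/3}\big).$$
Put $d_n=\|\omega_{n+1}-\omega_n\|$ and $\ell_n=\log(1+1/n)$, so that $d_n/\ell_n\to1$. Only indices $n\ge n_0$ are used, with $n_0$ large enough for the estimates below. We claim that
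$$\inf_{l\ge n+2}\Big(\|\omega_l-\omega_n\|^2-\sum_{j=n}^{l-1}d_j^2\Big)>0.\tag{2.3}$$
For $n+2\le l\le2n$, put $L=\log(l/n)\in[1.9\,\ell_n,\log2]$. Then
$$\|\omega_l-\omega_n\|\ge2\sqrt{1-n^{-2/3}}\sin(L/2)\ge0.9L,$$
while the sum is at most $1.21\,\ell_nL\le0.64L^2$. For $l>2n$, the third coordinate gives $\|\omega_l-\omega_n\|^2\ge0.04\,n^{-2/3}$, while the sum is at most $2/n$. This proves (2.3).

Let $R_{n_0}=1$ and $R_{n+1}=R_n/\langle\omega_n,\omega_{n+1}\rangle$. This sequence is strictly increasing, and
$$R_n/R_l=\prod_{j=n}^{l-1}(1-d_j^2/2)\ge1-\tfrac12\sum_{j=n}^{l-1}d_j^2\qquad(l>n).\tag{2.4}$$
In particular $R_n\le2$. In $\mathbb R\times\mathbb R^3$, put
$$\xi_n=(1,R_n\omega_n),\qquad\eta_n=(1,-\omega_n/R_n).$$
The number $\langle\eta_n,\xi_l\rangle=1-R_l\langle\omega_n,\omega_l\rangle/R_n$ vanishes for $l=n,n+1$. For $l<n$ it is at least $1-R_l/R_{l+1}$. For $l\ge n+2$ it is at least half the expression in (2.3), by (2.4). Hence there are $\delta_n\in(0,1]$ such that
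$$\langle\eta_n,\xi_l\rangle\ge\max\{\delta_n,\delta_l\}\qquad(l\notin\{n,n+1\}).$$

*Step 2. The cone.* Let $\nu_n=\varepsilon_n\eta_{n+1}-\eta_n$ with $\varepsilon_n>0$. Then
$$\langle\nu_n,\xi_n\rangle=\varepsilon_n\langle\eta_{n+1},\xi_n\rangle>0,\qquad\langle\nu_n,\xi_{n+1}\rangle=0.$$
Let $\zeta_n$ be the projection of $\xi_n$ onto $\nu_n^\perp$. Choose $\varepsilon_n\le\delta_n/8$ so small that $\|\zeta_n-\xi_n\|\le\delta_n/4$, and define
$$K=\{z:\langle\nu_n,z\rangle\le0\text{ for all }n\ge n_0\}.$$
Since $\|\eta_n\|^2\le2$ and $\|\zeta_l\|^2\le5$, for $l\notin\{n,n+1\}$ we have
$$\langle\nu_n,\zeta_l\rangle\le4\varepsilon_n-\langle\eta_n,\xi_l\rangle+2\|\zeta_l-\xi_l\|\le0.$$
Also $\langle\nu_n,\zeta_n\rangle=0$. Finally, $\langle\nu_n,\zeta_{n+1}\rangle$ is a negative multiple of $\langle\nu_n,\nu_{n+1}\rangle$, and the latter is at least $1-2\varepsilon_n-2\varepsilon_{n+1}>0$. So every $\zeta_n$ lies in $K$, and therefore $P_K\xi_n=\zeta_n$.

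Take $x_0=(1,0)$ and $q_n=\xi_n/(1+R_n^2)$. Then $x_0-q_n$ is a positive multiple of $\eta_n$, and
$$H(x_0,q_n)=\{\langle\eta_n,\cdot\rangle\le0\},\qquad H(q_n,P_Kq_n)=\{\langle\nu_n,\cdot\rangle\le0\}.$$
The point $q_{n+1}$ lies on both boundaries, and $x_0-q_{n+1}$ is a positive multiple of $\eta_n+\nu_n$. By Lemma 1.1, a step of (1.2) with $K$ takes $q_n$ to $q_{n+1}$.

*Step 3. The half-spaces.* Put $f=(0,-\sin\log n_0,\cos\log n_0,0)$, which is orthogonal to $x_0$, $\xi_{n_0}$ and $\eta_{n_0}$. Let
$$D_\pm=\{z:\langle\eta_{n_0}\pm6f,z\rangle\le0\}.$$
A step with $D_+$ gives $x_1=x_0-(\eta_{n_0}+6f)/38\notin D_-$. A step with $D_-$ then gives $x_2=P_{D_+\cap D_-}x_0=q_{n_0}$.

We have $\langle\eta_{n_0},\xi_n\rangle\le3$ and
$$\langle f,\xi_n\rangle=R_n\sqrt{1-n^{-2/3}}\,\sin\log(n/n_0).$$
So each of $D_\pm$ contains infinitely many $q_n$. Continue with $K$, inserting one step with $D_\pm$ at each $q_n\in D_\pm$. The inserted steps do not move the point, and all three sets are used infinitely often. The cluster points of $\{q_n\}$ form a circle, which misses $F$ by Lemma 1.2(iii). $\square$

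We turn to (1.1). The next lemma constructs a recurrent path with three colours, in which each step has a nonnegative inner product with all later points of its own colour. The path gets rid of its correlation with earlier points by running many times around very small triangles. Afterwards we lift it to a sphere and follow it by projections.

**Lemma 2.3.** *There are a separable Hilbert space $E$, a nonzero $p_1\in E$, bounded sequences $\{u_i\}$ and $\{v_i\}$ with $u_i\ne v_i$, and colours $c_i\in\{1,2,3\}$, each occurring infinitely often, such that*

(i) *$\sum_i\|u_{i+1}-v_i\|<\infty$, and $u_i$ takes each of the values $0$ and $p_1$ infinitely often;*

(ii) *$\langle v_i-u_i,z\rangle\ge0$ for $z=v_i$, and for all $z\in[u_l,v_l]$ with $l>i$ and $c_l=c_i$.*

*Proof.* *Step 1. Blocks.* We work in an orthogonal sum $E=E_0\oplus E_1$. A *block* $\mathcal B=(p,X,Y,A,B,N)$ is given by $p,X,Y\in E_0$, linearly independent $A,B\in E_1$, and an integer $N\ge1$. With $q_j=p+j(X+Y)/N$, it consists of the segments
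$$q_j\ \xrightarrow{\ 1\ }\ q_j+A\ \xrightarrow{\ 2\ }\ q_j+X/N+B\ \xrightarrow{\ 3\ }\ q_{j+1},\qquad0\le j<N,$$
coloured as shown. The three step vectors are
$$A,\qquad X/N+B-A,\qquad Y/N-B.$$
The $E_0$-components of the vertices lie in $\Sigma(\mathcal B)=\operatorname{conv}\{p,\,p+X,\,p+X+Y\}$.

For a second block $\mathcal B'$, with primed data, write $\mathcal B\prec\mathcal B'$ if
$$\langle A,A'\rangle\ge0,\qquad \langle X,q\rangle+N\langle B-A,Z\rangle\ge0,\qquad\langle Y,q\rangle\ge N|\langle B,B'\rangle|\tag{2.5}$$
for all $q\in\Sigma(\mathcal B')$ and $Z\in\{A',B'\}$. In that case each step vector of $\mathcal B$ has a nonnegative inner product with every point of every segment of $\mathcal B'$ of the same colour.

*Step 2. Blocks that can be repeated.* Let $E_0=L^2(\mathbb R)\oplus\ell^2$, and let $\{o_n\}$ be the standard basis of the second summand. The functions $\gamma_t(s)=\pi^{-1/4}e^{-(s-2t)^2/2}$ satisfy $\langle\gamma_t,\gamma_{t'}\rangle=e^{-(t-t')^2}$. For $k\ge1$, put
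$$t_k=\sum_{j=1}^{k-1}\frac1j,\qquad p_k=\exp\Big(-3\sum_{j\ge k}j^{-2}\Big)\gamma_{t_k}.$$
Then $\|p_k\|\le1$, $\langle p_k,p_l\rangle>0$, and
$$\frac{\langle p_{k+1},p_l\rangle}{\langle p_k,p_l\rangle}=\exp\Big(\frac2{k^2}+\frac{2(t_l-t_k)}k\Big).\tag{2.6}$$
Define
$$X_k=e^{-1/k^2}p_{k+1}-p_k,\qquad Y_k=(1-e^{-1/k^2})p_{k+1},\qquad\Sigma_k=\operatorname{conv}\{p_k,\,p_k+X_k,\,p_{k+1}\}.$$
By (2.6), there is a nonincreasing sequence $\sigma_k\in(0,1]$ such that, for $q\in\Sigma_l$,
$$\langle Y_k,q\rangle\ge\sigma_{\max\{k,l\}},\qquad \langle X_k,q\rangle\ge\begin{cases}\sigma_l,&l\ge k,\\-1,&l<k.\end{cases}\tag{2.7}$$

Start with $N_0=a_1=1$. For $k=1,2,\dots$, choose an integer $N_k$ and then $a_{k+1}>0$ such that
$$N_k\ge\max\Big\{\frac8{a_k^2\sigma_k},\frac{4N_{k-1}}{\sigma_k}\Big\},\qquad a_{k+1}^2\le\min\Big\{\frac{a_k^2}4,\frac{\sigma_k}{6N_k}\Big\}.$$
Put $b_k=2/(N_ka_k)$ and $s_k=2\sum_{j>k}a_j^2$. Then $N_k$ is increasing, and
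$$\max\{N_kb_k^2,\ N_{k-1}a_kb_k,\ N_ks_k\}\le\sigma_k/2.\tag{2.8}$$
Let $E_1$ have the orthonormal basis $\{f_j,g_j,f'_j,g'_j:j\ge1\}$, and set
$$A_k=-b_kg_k+\sum_{j>k}a_j(f_j+f'_j),\qquad B_k=b_kf_k+\sum_{j>k}a_j(g_j+g'_j).$$
These vectors have norm at most one. The block $\mathcal B_k=(p_k,X_k,Y_k,A_k,B_k,N_k)$ leads from $p_k$ to $p_{k+1}$. We claim that
$$\mathcal B_k\prec\mathcal B_l\qquad\text{for all }k,l.\tag{2.9}$$

Both $\langle A_k,A_l\rangle$ and $\langle B_k,B_l\rangle$ equal $s_{\max\{k,l\}}$ if $k\ne l$, and $s_k+b_k^2$ if $k=l$. With (2.7) and (2.8), this gives the first and third inequalities in (2.5).

Next, $\langle B_k,A_l\rangle$ equals $a_kb_k$, $0$ or $-a_lb_l$ according as $l<k$, $l=k$ or $l>k$. So for $Z\in\{A_l,B_l\}$,
$$N_k\langle B_k-A_k,Z\rangle\ge\begin{cases}N_k(a_kb_k-s_k)\ge1,&l<k,\\-N_k(b_k^2+s_k)\ge-\sigma_k,&l=k,\\-N_k(a_lb_l+s_l)\ge-\sigma_l,&l>k.\end{cases}$$
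Adding (2.7) gives the second inequality in (2.5). This proves (2.9).

*Step 3. Return blocks.* Let $k_1=2$. Given $k=k_n$, use (2.6) to choose $j=k_{n+1}>k$ such that
$$\langle2^{-n}p_{k+1}-p_k,\,p_l\rangle\ge0\qquad(l\ge j).\tag{2.10}$$
Put $J=[p_k,2^{-n}p_{k+1}]$. For $l<k$, the function $\langle X_l,\cdot\rangle$ is positive on $J$. Choose $N$ so large that, with $b=1/(Na_j)$,
$$Nb^2\le1,\qquad N_l/N\le\min_{q\in J}\langle X_l,q\rangle\quad(l<k).\tag{2.11}$$
Define
$$\mathcal R_n=(p,X,Y,A,B,N):=\big(p_k+o_n,\ \ 2^{-n}p_{k+1}-p_k+2o_n,\ \ o_n,\ \ -bg'_j,\ \ bf'_j,\ \ N\big).$$
This block ends at $2^{-n}p_{k+1}+4o_n$, and $\Sigma(\mathcal R_n)\subset J+[1,4]\,o_n$. For every $l$ we have $A\perp A_l$ and $B\perp B_l$. We check four relations.

(a) $\mathcal B_l\prec\mathcal R_n$ for $l<k$. Here $\langle B_l-A_l,Z\rangle=-1/N$ for $Z\in\{A,B\}$, and (2.11) applies. Also $\langle Y_l,\cdot\rangle\ge0$ on $J$.

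(b) $\mathcal R_n\prec\mathcal R_n$. For $q\in\Sigma(\mathcal R_n)$, both $\langle X,q\rangle$ and $\langle Y,q\rangle$ are at least $1\ge Nb^2$.

(c) $\mathcal R_n\prec\mathcal B_l$ for every $l$. Let $q\in\Sigma_l$ and $Z\in\{A_l,B_l\}$. Then $\langle Y,q\rangle=0$. If $l<j$, then $N\langle B-A,Z\rangle=1$ and $\langle X,q\rangle\ge-1$. If $l\ge j$, then $\langle B-A,Z\rangle=0$, and $\langle X,q\rangle\ge0$ by (2.10).

(d) $\mathcal R_n\prec\mathcal R_{n'}$ for $n'>n$. The $E_1$-vectors of the two blocks are orthogonal, $o_n\perp o_{n'}$, and (2.10) applies because $k_{n'}\ge j$.

*Step 4. The path.* Round $n$ consists, in this order, of
$$0\to p_1;\qquad\mathcal B_1,\dots,\mathcal B_{k_n-1};\qquad p_{k_n}\to p_{k_n}+o_n;\qquad\mathcal R_n;\qquad4o_n\to0.$$
The three single segments have colour 1. Let $u_i\to v_i$ list the segments of rounds $1,2,\dots$. All vertices lie in a bounded set. The only gap in round $n$ follows $\mathcal R_n$ and has length at most $2^{-n}$. This proves (i).

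For segments belonging to blocks, (ii) follows from (2.9) and (a)–(d). The single segments lie in $E_0$, so their points are orthogonal to the colour 1 steps of all blocks. Their own step vectors are $p_1$, $o_n$ and $-4o_n$. The first two have nonnegative inner products with every point of the path. The third is orthogonal to its endpoint and to all later points. This proves (ii). $\square$

**Lemma 2.4.** *There are a separable Hilbert space $G\supset E$, a number $R>0$, points $z_n,z'_n\in G$ of norm at most $R$, unit vectors $\tau_n$, and colours $c(n)\in\{1,2,3\}$, each occurring infinitely often, such that*

(i) *$z'_n-z_n$ is a positive multiple of $\tau_n$, and $\langle\tau_n,z'_n\rangle=0$;*

(ii) *$\langle\tau_j,z_n\rangle\ge0$ and $\langle\tau_j,z'_n\rangle\ge0$ whenever $j<n$ and $c(j)=c(n)$;*

(iii) *$\sum_n\|z_{n+1}-z'_n\|<\infty$, and $\langle z_n,p_1\rangle$ takes each of the values $0$ and $\|p_1\|^2$ infinitely often.*

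*Proof.* Adjoin to $E$ orthonormal vectors $e_1,e_2,\dots$ orthogonal to it. Choose $R$ with $\|u_i\|,\|v_i\|\le R/2$ for all $i$. The function $\rho(w)=\sqrt{R^2-\|w\|^2}$ is 1-Lipschitz on the ball of radius $R/2$. Replace the $i$th segment by two consecutive arcs of colour $c_i$:
$$\Gamma_i:\quad w+\rho(w)e_i,\qquad w\text{ running from }u_i\text{ to }v_i,$$
$$\Gamma'_i:\quad v_i+\rho(v_i)(\cos\theta\,e_i+\sin\theta\,e_{i+1}),\qquad0\le\theta\le\pi/2.$$
Each arc has the form $z(\theta)=y+r(\cos\theta\,f+\sin\theta\,g)$, where $r>0$, the vectors $f,g$ are orthonormal, and $y\perp f,g$. For $\Gamma_i$ we have $f=e_i$ and $g=d_i:=(v_i-u_i)/\|v_i-u_i\|$, and $\theta$ increases within $(-\pi/2,\pi/2)$. Put $\tau(\theta)=-\sin\theta\,f+\cos\theta\,g$.

Divide each arc into $L\ge2$ equal parts. To the part $[\theta,\theta+h]$ assign
$$z=z(\theta),\qquad\tau=\tau(\theta+h),\qquad z'=z+r\sin h\;\tau=y+\cos h\,\big(z(\theta+h)-y\big).\tag{2.12}$$
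List these triples in order as $(z_n,\tau_n,z'_n)$. Then (i) holds. On one arc, the errors $\|z'-z(\theta+h)\|$ add up to at most $R\pi^2/(2L)$. We choose $L$ for each arc so that these totals are summable. The gap between $\Gamma'_i$ and $\Gamma_{i+1}$ is at most $2\|u_{i+1}-v_i\|$. Thus (iii) follows from Lemma 2.3(i).

On $\Gamma_i$, the $E$-component of $z'$ lies in $[u_i,v_i]$. Indeed, its $d_i$-coordinate is at least that of $z$, since $\cos(\theta+h)>0$. That coordinate is at most $\max\{0,r\sin(\theta+h)\}$, which is at most $\langle d_i,v_i\rangle$ by Lemma 2.3(ii). Hence every point $z$ or $z'$ assigned to $\Gamma_l$ or $\Gamma'_l$ has the form
$$w+se_l+s'e_{l+1},\qquad w\in[u_l,v_l],\quad s,s'\ge0.\tag{2.13}$$

We now prove (ii). Within one arc it follows from (2.12) and from $\langle\tau(\phi),z(\theta)\rangle=r\sin(\theta-\phi)\ge0$ for $\phi\le\theta$.

Let $\tau=-\sin\phi\,e_i+\cos\phi\,d_i$ belong to $\Gamma_i$. Its inner products with $v_i$ and with the endpoint $v_i+\rho(v_i)e_i$ are nonnegative, and $\tau\perp e_{i+1}$. This covers the points assigned to $\Gamma'_i$. For $l>i$ with $c_l=c_i$, its inner product with (2.13) is $\cos\phi\,\langle d_i,w\rangle\ge0$, by Lemma 2.3(ii).

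Finally, let $\tau=-\sin\phi\,e_i+\cos\phi\,e_{i+1}$ belong to $\Gamma'_i$. Its inner product with (2.13) is nonnegative for every $l>i$. $\square$

**Theorem 2.5.** *In every infinite-dimensional Hilbert space there are four closed convex cones, one of them a hyperplane, a point $x_0$ and an order such that (1.1) does not converge weakly.*

*Proof.* It suffices to work in $G\times\mathbb R$. In a larger space, add the orthogonal complement to each cone.

Put $\ell_n=\|z'_n-z_n\|$ and $\varepsilon_1=1$. Recursively choose $L_n\ge1$ and $\varepsilon_{n+1}\in(0,\varepsilon_n]$ so that
$$\beta_n:=\ell_n(1+\varepsilon_n^2)^{-L_n}\le2^{-n},\qquad R\varepsilon_{n+1}\le\varepsilon_n\beta_n.$$
Define
$$D_n=\{(z,t):t+\varepsilon_n\langle\tau_n,z\rangle\ge0\},\qquad K_c=\bigcap_{c(n)=c}D_n\quad(c=1,2,3),\qquad K_4=G\times\{0\}.$$
Suppose that $s\le\ell_n$ and $s':=s/(1+\varepsilon_n^2)\ge\beta_n$. By Lemma 2.4(i),
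$$P_{D_n}(z'_n-s\tau_n,\,0)=(z'_n-s'\tau_n,\ \varepsilon_ns').$$
The first component lies in $[z_n,z'_n]$. By Lemma 2.4(ii), this point belongs to $D_j$ for all $j<n$ with $c(j)=c(n)$. It belongs to $D_j$ for $j>n$ because $\varepsilon_ns'\ge R\varepsilon_j$. It is therefore also the projection onto $K_{c(n)}$. Iterating gives
$$\big\|(P_4P_{c(n)})^{L_n}(z_n,0)-(z'_n,0)\big\|=\beta_n.\tag{2.14}$$

Choose $n_0$ such that
$$\sum_{n\ge n_0}\big(\beta_n+\|z_{n+1}-z'_n\|\big)\le\|p_1\|/3.$$
Start at $x_0=(z_{n_0},0)$ and apply the products $(P_4P_{c(n)})^{L_n}$ for $n=n_0,n_0+1,\dots$. Each projection is used infinitely often. By (2.14) and nonexpansiveness, the iterate just before the $n$th product is within $\|p_1\|/3$ of $(z_n,0)$. Its inner product with $(p_1,0)$ is thus infinitely often at most $\|p_1\|^2/3$ and infinitely often at least $2\|p_1\|^2/3$. $\square$

**Theorem 2.6.** *Let $H$ be infinite-dimensional and $0\le\bar\alpha<1$. There are four closed convex cones and a closed half-space with a common point, and an order, with the following property. For every choice of $\alpha_n\in[0,\bar\alpha]$, the sequence (1.2) with $x_0=0$ does not converge weakly and has no weak cluster point in $F$.*

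*Proof.* Write $H=H'\times\mathbb R$. By Theorem 2.5, $H'$ contains cones $K'_1,\dots,K'_4$ and an orbit $v_{j+1}=Q_jv_j$ that does not converge weakly. Here each $Q_j$ is the projection onto one of the cones, and each cone occurs infinitely often. The norms $\|v_j\|$ are nonincreasing.

Suppose that $\langle v_j,w\rangle$ were nondecreasing for each $w\in\omega_w(v_j)$. Then $\langle v_j,w-w'\rangle$ would converge for any two weak cluster points $w,w'$, forcing $w=w'$. This is impossible. So, after discarding finitely many terms, we may assume that $g=v_0-v_1$ satisfies
$$\langle g,v_j\rangle\ge2\mu\quad\text{for infinitely many }j\tag{2.15}$$
with some $\mu>0$.

Put $M=\|v_1\|+1$, and choose $\Lambda$ with $\Lambda\mu\ge M^2+M^2/(1-\bar\alpha)^2$. Let $\bar v=v_1+\Lambda g$, so that $Q_0\bar v=v_1$. Define
$$u=(\bar v,1),\qquad K_i=K'_i\times\mathbb R\quad(i\le4),\qquad K_5=\{z:\langle z,u\rangle\ge\|u\|^2\}.$$
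Then $(0,\|u\|^2)\in F$.

*Step 1. A hybrid step with a cone.* Let $x_n=c_n(w_n,1)$ with $c_n>0$. Suppose that $i(n)\le4$, and write $P=P_{i(n)}$ and $Q=P_{K'_{i(n)}}$. We claim that
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\kappa_nPx_n,\qquad\kappa_n=\|x_n\|^2/\|Px_n\|^2\ge1.\tag{2.16}$$
This is clear if $Px_n=x_n$. Otherwise, the identity $\langle Px_n-x_n,Px_n\rangle=0$ shows that the right side lies on the boundaries of both half-spaces in (1.2). It is also a positive combination of their inner normals $x_n$ and $Px_n-x_n$. Lemma 1.1 proves the claim.

It follows that $x_{n+1}=c_{n+1}(w_{n+1},1)$, where
$$c_{n+1}\ge c_n\max\{1,(1-\bar\alpha)\kappa_n\},\qquad w_{n+1}=Qw_n+\theta_n(w_n-Qw_n),\quad0\le\theta_n\le\bar\alpha.\tag{2.17}$$
In particular $Qw_{n+1}=Qw_n$ and $\|w_{n+1}\|\le\|w_n\|$. So $L$ consecutive steps with the same cone take $w_n$ to within $\bar\alpha^L\|w_n\|$ of $Qw_n$.

*Step 2. The order.* Choose $\varepsilon\in(0,1]$ with $\varepsilon\|g\|\le\mu$, and so small that no sequence staying within $\varepsilon$ of $\{v_j\}$ converges weakly. Choose $L_j\ge1$ with $\sum_j\bar\alpha^{L_j}\|\bar v\|\le\varepsilon$.

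Use $K_5$ first. This gives $x_1=(1-\alpha_0)u$. Then, for $j=0,1,\dots$, use the cone corresponding to $Q_j$ exactly $L_j$ times. By Step 1 and nonexpansiveness, $\|w_n-v_{j+1}\|\le\varepsilon$ at the end of the $j$th group. By (2.17),
$$c_n\ge c_2\ge(1-\bar\alpha)^2\|u\|^2/M^2\qquad(n\ge2).$$
If $\langle g,v_{j+1}\rangle\ge2\mu$, then at the end of the $j$th group
$$\langle x_n,u\rangle=c_n\big(\langle w_n,v_1\rangle+\Lambda\langle w_n,g\rangle+1\big)\ge c_n(\Lambda\mu-M^2)\ge\|u\|^2.$$
That is, $x_n\in K_5$. Insert a step with $K_5$ at each such time. These steps do not move the point, and by (2.15) all five sets are now used infinitely often.

By Lemma 1.2, $\{x_n\}$ is bounded, so $c_n$ increases to a finite positive limit. Since $\{w_n\}$ does not converge weakly, neither does $\{x_n\}$. The last assertion follows from Lemma 1.2(iii). $\square$

## 3. Deduced Results

We now compare the hybrid method with the shrinking method and give consequences for nonexpansive mappings. The next theorem uses only the familiar nested-set argument. It is included to complete the comparison.

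**Theorem 3.1.** *Let $0\le\alpha_n\le\bar\alpha<1$. For every $m$ and every order, (1.3) converges strongly to $P_Fx_0$.*

*Proof.* We have $F\subset C_{n+1}\subset C_n$. Hence $\|x_n-x_0\|\le\operatorname{dist}(x_0,F)$, and
$$\|x_l-x_n\|^2\le\|x_l-x_0\|^2-\|x_n-x_0\|^2\qquad(l\ge n).$$
So $x_n$ converges strongly to some $x$. Since $x_{n+1}\in H(x_n,y_n)$,
$$(1-\bar\alpha)\|x_n-P_{i(n)}x_n\|\le\|x_{n+1}-x_n\|\to0.$$
Every index recurs, so $x\in F$. The bound on $\|x_n-x_0\|$ gives $x=P_Fx_0$. $\square$

**Corollary 3.2.** *Let $0\le\beta_n\le\bar\beta<1$, and consider the Nakajo–Takahashi method*
$$u_n=\beta_nx_n+(1-\beta_n)P_{i(n)}x_n,\qquad D_n=\{z:\|z-u_n\|\le\|z-x_n\|\},\qquad x_{n+1}=P_{D_n\cap H(x_0,x_n)}x_0.$$
*For $m\le4$ it converges strongly to $P_Fx_0$ for every order. For $m=5$ it can fail to converge weakly in every infinite-dimensional Hilbert space.*

*Proof.* As observed in [5], $D_n=H(x_n,(x_n+u_n)/2)$. So this is (1.2) with $\alpha_n=(1+\beta_n)/2$, and Theorems 2.1 and 2.6 apply. $\square$

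**Corollary 3.3.** *On $\ell^2$ there are three firmly nonexpansive mappings $T_1,T_2,T_3$ with a common fixed point, a point $x_0$ and an order such that the sequence $x_{n+1}=T_{i(n)}x_n$ does not converge weakly.*

*Proof.* In the proof of Theorem 2.5, let $T_c$ be the restriction of $P_4P_c$ to $K_4\cong\ell^2$. Then $T_c0=0$, and for $x,y\in K_4$,
$$\langle T_cx-T_cy,x-y\rangle=\langle P_cx-P_cy,x-y\rangle\ge\|P_cx-P_cy\|^2\ge\|T_cx-T_cy\|^2.$$
The products in (2.14) are powers of these mappings, so the same orbit gives the result. $\square$

**Remark 3.4.** Theorems 2.2, 2.5 and 2.6 show that coherence cannot be replaced, in either half of the weak-to-strong principle of [1], by the requirement that every mapping be used infinitely often. This is so even for finitely many metric projections. In that setting the shrinking method needs no coherence, so the half-spaces it retains make it strictly more widely convergent than the hybrid method.
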